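\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\Hb}{\bar H}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{A Simple Proof of the Oracle Property of\\ Censored Broken Adaptive Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The censored broken adaptive ridge (CBAR) estimator is the limit of a sequence of reweighted ridge regressions fitted to the synthetic responses of Leurgans. We give a simple and self-contained proof of its oracle property, a theorem of Sun, Liu, Chen and Li. Completing a square in the normal equations shows that each iteration contracts the distance to one explicit sparse vector. This yields convergence, selection consistency and equivalence with the oracle estimator at the same time. Censoring is handled by an exact martingale identity, so the Kaplan--Meier estimator need not be expanded. The proof uses fewer regularity conditions than the original one and allows a smaller tuning parameter. We also correct three inaccuracies in the printed statement of the theorem.
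\end{abstract}

\section{Introduction}

Regression with an $L_0$ penalty is a natural way to select variables, but it requires a combinatorial search. The adaptive ridge algorithm \citep{FN,LL} avoids the search by solving a sequence of ridge problems, each weighted by the inverse squares of the preceding estimates. \citet{Dai} called the limit of this sequence the broken adaptive ridge (BAR) estimator and proved its oracle property in the linear model. \citet{Sun} carried the method over to the accelerated failure time (AFT) model with right censoring by running it on the synthetic responses of \citet{Leurgans}. Their main theorem is the oracle property of the resulting CBAR estimator when the number of covariates diverges.

Their proof follows the scheme of \citet{Dai}, which is also used for the Cox model \citep{Kaw} and in recent work on competing risks (arXiv:2510.17084). The scheme has three stages. First, the inverse Gram matrix is partitioned to show that the null coordinates contract on a shrinking neighborhood of the true parameter. Second, the iteration for the true submodel is differentiated and shown to be a contraction. Third, the two iterations are coupled through uniform continuity and a perturbed recursion. Censored data also call for a limit theorem in diverging dimension. For this, \citet{Sun} outline how to adapt the expansion of \citet{Zhou92} and the estimates of its second-order remainder terms.

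In this paper, the three stages are replaced by one deterministic inequality (Lemma~\ref{lem:step}). We write down the candidate limit first and center the normal equations there, rather than at the true parameter. Null and non-null coordinates then obey the same formula, and the inequality follows by completing a square. We also prove in full the facts needed about the synthetic data (Lemma~\ref{lem:data}). A contrast of the synthetic responses equals the same contrast of the uncensored responses, plus a martingale, minus a single term due to the largest observation. There are no second-order remainder terms, so the integrability conditions introduced to control them can be dropped. No earlier result on BAR or on synthetic data is used.

Several ingredients have precedents. Testing weighted normal equations against the error vector is how \citet{DDFG} obtain local rates for iteratively reweighted least squares in compressed sensing. Writing an inverse-probability-weighted statistic as a complete-data statistic plus a censoring martingale is an idea of \citet{RR}; see also \citet{ZT}. \citet{Yang} represents the ratio of a survival function to its Kaplan--Meier estimator as a bounded process times a martingale, and we derive the version that we need. Among recent studies of BAR, \citet{HM} analyze a fixed number of iterations, and \citet{Seon} obtain an oracle property for rank regression in fixed dimension. \citet{CMP} derive error bounds in vector autoregressions from the fixed-point equation, calibrating the penalty by the largest coordinate of the score. That equation is also our starting point, but we use it to prove that the iteration converges.

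Section~\ref{sec:cbar} defines the estimator, states the theorem and compares it with the printed version. Section~\ref{sec:disc} contains closing remarks. All proofs are in the Appendix.

\section{Censored broken adaptive ridge (CBAR) regression}\label{sec:cbar}

\subsection{Notations and preliminaries}

\subsubsection{Model and data}

The log survival times satisfy
\[
Y_i=x_i^\top\beta_0+\ve_i,\qquad i=1,\dots,n,
\]
where the $\ve_i$ are i.i.d.\ with mean $0$ and variance $\sigma^2<\infty$. We observe $T_i=\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$. The $C_i$ are i.i.d., independent of the errors and covariates, with distribution function $H$, and $\Hb=1-H$. The function $H$ is continuous, as is presupposed by the relation $P(T_i\ge t)=P(Y_i\ge t)\{1-H(t)\}$ in \citet{Sun}. As in their analysis, we condition on the $n\times p_n$ design matrix $X=(x_1,\dots,x_n)^\top$. Its columns have mean zero, and their scale is set by (C4) below.

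Write $\beta_0=(\beta_{01}^\top,0^\top)^\top$, where $\beta_{01}\in\mathbb R^q$ is fixed and $a_0=\min_{j\le q}|\beta_{0j}|>0$. Let $X_1$ consist of the first $q$ columns of $X$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm, and the convention $0/0=0$.

\subsubsection{The CBAR estimator}

Let $\hat H$ be the Kaplan--Meier estimator of $H$ and $T^n=\max_iT_i$. The vector $Y^*$ of synthetic responses has coordinates
\[
Y_i^*=\int_{-\infty}^{T^n}\Big\{\frac{I(T_i\ge s)}{1-\hat H(s)}-I(s<0)\Big\}\,ds .
\]
For a vector $b$ let $D(b)=\diag(b_j^{-2})$. Given tuning parameters $\xi_n,\lambda_n>0$, put
\[
g(b)=\{X^\top X+\lambda_nD(b)\}^{-1}X^\top Y^*,\qquad
f(\alpha)=\{X_1^\top X_1+\lambda_nD(\alpha)\}^{-1}X_1^\top Y^* .
\]
With $\Gamma=\diag(b_j)$ we have $g(b)=\Gamma(\Gamma X^\top X\Gamma+\lambda_nI)^{-1}\Gamma X^\top Y^*$, which defines $g$ continuously also where some $b_j$ vanish. The CBAR estimator is $\hat\beta^*=\lim_{k\to\infty}\hat\beta^{(k)}$, where
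\[
\hat\beta^{(0)}=(X^\top X+\xi_nI)^{-1}X^\top Y^*,\qquad \hat\beta^{(k)}=g(\hat\beta^{(k-1)}).
\]
Its first $q$ coordinates form $\hat\beta_1^*$ and the others form $\hat\beta_2^*$.

\subsection{Large sample properties of CBAR}

Let $F_i(t)=P(Y_i>t)$ and $m_i(t)=E(Y_i-t)_+$. For $w\in\mathbb R^n$ define
\begin{equation}\label{eq:v}
v_n(w)=\sigma^2\|w\|^2+\int\frac{V_n}{\Hb^2}\,dH,\qquad
V_n(t)=\sum_iw_i^2E(Y_i-t)_+^2-\frac{\{\sum_iw_im_i(t)\}^2}{\sum_iF_i(t)} .
\end{equation}
Here $V_n\ge0$ by the Cauchy--Schwarz inequality. Time integrals run over the whole line, because the responses take both signs. The covariance matrices for the full model and for the true submodel are given by
\[
b^\top\Omega_nb=v_n\big(\sqrt n\,X(X^\top X)^{-1}b\big),\qquad
c^\top\Omega_{1n}c=v_n\big(\sqrt n\,X_1(X_1^\top X_1)^{-1}c\big).
\]
Formula \eqref{eq:v} is a shorter way of writing the covariance formula of \citet{Sun}; see Remark~\ref{rem:var}.

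We use the following conditions, numbered as in \citet{Sun}. Their condition (C3) and the integral condition in their (C2) are not needed.
\begin{itemize}
\item[(C1)] $\sup_{t\ge0}E(\ve_1-t\mid\ve_1>t)<\infty$, and $\limsup_nb_n^\top\Omega_nb_n<\infty$ whenever $\|b_n\|\le1$.
\item[(C2)] The entries of $X$ are uniformly bounded, and there are $C^*>0$ and $0<S<1$ such that $C^*F_i(t)^S\le\Hb(t)$ for all $n$, $i$ and $t$.
\item[(C4)] The eigenvalues of $X^\top X/n$ lie between $1/\tilde C$ and $\tilde C$ for a constant $\tilde C>1$.
\item[(C5)] $p_n/\sqrt n\to0$, $\xi_n/\sqrt n\to0$, $\lambda_n/\sqrt n\to0$ and $p_n/\lambda_n\to0$.
\end{itemize}

\begin{theorem}[Oracle property]\label{thm}
Suppose that (C1), (C2), (C4) and (C5) hold, and let $\mathcal B=\{\alpha\in\mathbb R^q:\|\alpha-\beta_{01}\|\le a_0/2\}$.
\begin{enumerate}
\item[(i)] With probability tending to $1$, the limit $\hat\beta^*$ exists, $\hat\beta_2^*=0$, and $\hat\beta_1^*$ is the unique fixed point of $f$ in $\mathcal B$. Moreover, every initial value within distance $a_0/4$ of $\hat\beta^*$ leads to this same limit.
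\item[(ii)] Let $c\in\mathbb R^q$ and $z_n^2=c^\top\Omega_{1n}c$. If $\liminf_nz_n>0$, which is automatic when $\sigma>0$ and $c\ne0$, then
\[
\sqrt n\,z_n^{-1}c^\top(\hat\beta_1^*-\beta_{01})\to_DN(0,1).
\]
\end{enumerate}
\end{theorem}

If $\Omega_{1n}$ has a limit $\Omega_1$, then $z_n^2$ may be replaced by $z^2=c^\top\Omega_1c$. The result is then Theorem~1 of \citet{Sun}, with three corrections. One example shows that each is needed. Take $p_n=2$, $q=1$, $\beta_{01}=1$, and centered columns with entries $\pm1$ and correlation $1/2$. Let $\ve_i$ be uniform on $[-1,1]$ and $C_i$ uniform on $[3,4]$, so that nothing is censored.
\begin{enumerate}
\item The requirement $p_n/\lambda_n\to0$ is missing from their (C5), but their proof assumes it through the hypothesis of their Lemma~1. Some lower bound on $\lambda_n$ is necessary: as printed, the conditions allow $\lambda_n=0$, and then $\hat\beta_2^*\ne0$ almost surely in the example. Remark~\ref{rem:log} shows that $\log(2p_n)/\lambda_n\to0$ suffices.
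\item Uniqueness of the fixed point is local. In the example, $f(\alpha)=\alpha$ reads $\alpha(X_1^\top Y/n-\alpha)=\lambda_n/n$, which has a second root near $0$. Their Lemma~2 gives uniqueness in a shrinking ball, which is eventually contained in $\mathcal B$.
\item They describe $\Omega_1$ as the leading $q\times q$ block of the full-model covariance. It must be the covariance for the true submodel, as their interpretation of the theorem also requires. The two agree if $X_1$ is orthogonal to the other columns. In the example the block equals $4\sigma^2/3$, whereas the limiting variance is $\sigma^2$.
\end{enumerate}

\section{Discussion}\label{sec:disc}

We have derived the oracle property of CBAR from one inequality for the iteration and one identity for the synthetic data. The proof also shows that the iterates converge geometrically, with a ratio of order $O_p\{(p_n/\lambda_n)^{1/2}\}$, and that the limit is within $O(\lambda_n/n)$ of the oracle least squares estimator.

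Lemma~\ref{lem:step} holds for any response vector, and the proof of Theorem~\ref{thm} uses the censoring mechanism only through Lemma~\ref{lem:data}. The argument therefore applies to any other construction of responses for which the conclusions of that lemma hold. For uncensored data they follow from a variance calculation and the Lindeberg central limit theorem.

\appendix
\section{Proof of the theorem}

Two lemmas precede the proof. The first is deterministic and contains the analysis of the iteration.

\begin{lemma}\label{lem:step}
Let $\alpha$ be a fixed point of $f$ with nonzero coordinates, $\theta=(\alpha^\top,0^\top)^\top$ and $r=X^\top(Y^*-X\theta)$. If $|\theta_j|\le2|b_j|$ for all $j$, then
\[
\|X\{g(b)-\theta\}\|^2\le\frac{9\|r\|_\infty^2}{4\lambda_n}\,\|b-\theta\|^2 .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that no $b_j$ vanishes. The equation $f(\alpha)=\alpha$ says that $r_j=\lambda_n/\theta_j$ for $j\le q$. Hence $\lambda_n\theta_j=r_j\theta_j^2$ for every $j\le p_n$. The vector $d=g(b)-\theta$ satisfies
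\[
\{X^\top X+\lambda_nD(b)\}d=r-\lambda_nD(b)\theta ,
\]
and the $j$th coordinate of the right side is $r_j(1-\theta_j^2/b_j^2)=s_j/b_j$, where $s_j=r_j(1+\theta_j/b_j)(b_j-\theta_j)$. Multiplying by $d^\top$ and completing the square,
\[
\|Xd\|^2=\sum_j\Big(s_j\frac{d_j}{b_j}-\lambda_n\frac{d_j^2}{b_j^2}\Big)\le\frac1{4\lambda_n}\sum_js_j^2 .
\]
Finally, $|s_j|\le3\|r\|_\infty|b_j-\theta_j|$.
\end{proof}

The second lemma concerns the synthetic errors $\ve^*=Y^*-X\beta_0$ and does not involve the penalty.

\begin{lemma}\label{lem:data}
Suppose that (C1) and (C2) hold.
\begin{enumerate}
\item[(a)] $\|X^\top\ve^*\|^2=O_p(np_n)$.
\item[(b)] For each $n$ let $w\in\mathbb R^n$ be nonrandom, with $\sum_iw_i=0$ and $\|w\|_\infty\le A/\sqrt n$ for a constant $A$. Then $v_n(w)$ is bounded, and $w^\top\ve^*\to_DN(0,v)$ along any subsequence on which $v_n(w)\to v$.
\end{enumerate}
\end{lemma}

Its proof uses two standard facts about locally square-integrable martingales that start at $0$.
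\begin{itemize}
\item \emph{The inequality of \citet{Lenglart}.} Let $U\ge0$ be adapted and right-continuous, and let $G$ be predictable, increasing and initially $0$. If $EU(\tau)\le EG(\tau)$ for all stopping times $\tau$, then $P(\sup U\ge a)\le a'/a+P\{G(\infty)\ge a'\}$ for all $a,a'>0$. This applies to $U=\sum_jZ_j^2$ and $G=\sum_j\langle Z_j\rangle$ for such martingales $Z_j$.
\item \emph{The martingale central limit theorem} \citep[Section~5.5]{LS}. Suppose that $\langle Z_n\rangle(\infty)\to_pv$, a constant. Suppose also that, for each $\gamma>0$, the compensator of the sum of the squared jumps of size exceeding $\gamma$ tends to $0$ in probability at time $\infty$ (the Lindeberg condition). Then $Z_n(\infty)\to_DN(0,v)$.
\end{itemize}

\begin{proof}
Let $N_i(t)=I(T_i\le t,\delta_i=0)$, $R(t)=\sum_iI(T_i\ge t)$ and $\Lambda=-\log\Hb$. We use the filtration in which $Y_1,\dots,Y_n$ are known from the start and the $N_i$ are observed over time. Since the $C_i$ are independent of the responses, the processes
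\[
M_i(t)=N_i(t)-\int_{-\infty}^tI(T_i\ge s)\,d\Lambda(s)
\]
are orthogonal martingales with $d\langle M_i\rangle=I(T_i\ge t)\,d\Lambda$. Almost surely, no censored observation is tied with another observation.

\medskip\noindent\emph{An envelope.}
Let $\mu=\sup_{n,i}x_i^\top\beta_0$, which is finite by (C2) and nonnegative by centering. The functions $u_i(t)=(\mu+\ve_i-t)_+$ are i.i.d.\ and dominate $(Y_i-t)_+$. We claim that
\begin{equation}\label{eq:moment}
\int\frac{Eu_1(t)^2}{\Hb(t)^2}\,dH(t)<\infty .
\end{equation}
Put $F(t)=P(\mu+\ve_1>t)=\sup_{n,i}F_i(t)$, so that $F\le(\Hb/C^*)^{1/S}$. By (C1) there is a constant $m$ with $\int_t^\infty F\le mF(t)$ for $t\ge0$. Integrating once more gives $Eu_1(t)^2\le2m^2F(t)$. The integral over $t\ge0$ is thus at most a multiple of $\int_0^1y^{1/S-2}\,dy<\infty$. For $t<0$ we have $\Hb(t)\ge C^*P(\ve_1\ge0)^S>0$ and $Eu_1(t)^2=O(1+t^2)$, so it remains to see that $\int_{-\infty}^0t^2\,dH<\infty$. By (C1), $v_n(w')<\infty$ for some $n$ and some $w'\ne0$ with $\sum_iw_i'=0$. For this vector $V_n(t)\sim\|w'\|^2t^2$ as $t\to-\infty$, and \eqref{eq:moment} follows.

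By \eqref{eq:moment}, the function
\[
\Phi_n(t)=\frac1n\sum_i\frac{u_i(t)^2I(C_i\ge t)}{\Hb(t)^3}
\]
is an average of identically distributed integrable variables under $P\times H$. Hence $(\Phi_n)$ is uniformly integrable under $P\times H$, and $\int\Phi_n\,dH=O_p(1)$.

\medskip\noindent\emph{The Kaplan--Meier factor.}
Let $L(t)=\Hb(t\wedge T^n)\prod\{1+1/R(s)\}$, where the product is over the censored observations $s\le t$. Then $dL=L(t-)R^{-1}\sum_idM_i$, so $L$ is a nonnegative martingale starting at $1$. By Doob's inequality, $L_*=\sup_tL(t)$ satisfies $P(L_*>K)\le1/K$. For $t\le T^n$,
\begin{equation}\label{eq:km}
1\le\frac{\Hb(t)}{\{1-\hat H(t-)\}L(t-)}\le\prod_{k>R(t)}\frac{k^2}{k^2-1}=1+\frac1{R(t)} ,
\end{equation}
because the ratio is the product of $R(s)^2/\{R(s)^2-1\}$ over the censored observations $s<t$, and these $R(s)$ are distinct integers exceeding $R(t)$. Consequently
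\[
\rho(t):=\frac{\Hb(t)}{1-\hat H(t-)}\,\frac{R(t)}{R(t)-1}\,I\{R(t)\ge2\}\le3L_* .
\]
If $\Hb(t)>0$ and $R(t)\to_p\infty$, then $\langle L\rangle(t)\le L_*^2\Lambda(t)/R(t)\to_p0$. In that case Lenglart's inequality and \eqref{eq:km} give $\rho(t)\to_p1$.

\medskip\noindent\emph{An exact identity.}
Take $w$ as in (b). Put $\eta_i(t)=w_i(Y_i-t)I(T_i\ge t)$ and $\bar\eta=\sum_i\eta_i/R$, and consider
\[
W(t)=\int_{-\infty}^t\frac{\sum_iw_iI(T_i\ge s)}{1-\hat H(s)}\,ds+\frac{\sum_i\eta_i(t)}{1-\hat H(t-)},\qquad t\le T^n .
\]
Since $\sum_iw_i=0$, we have $W(t)=w^\top Y$ before the first observation, and $W(T^n)=w^\top Y^*+\zeta$, where $\zeta$ is the second term at $t=T^n$. Between censored observations the two terms are continuous and their slopes cancel, so $W$ is constant. When subject $i$ is censored at $t<T^n$, the term $\eta_i$ leaves the sum and $1-\hat H$ is multiplied by $(R-1)/R$. Thus $W$ jumps by
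\[
h_i(t)=\frac{\rho(t)}{\Hb(t)}\{\bar\eta(t)-\eta_i(t)\}I(T_i\ge t).
\]
The $h_i$ are predictable and sum to zero. Therefore
\begin{equation}\label{eq:identity}
w^\top\ve^*=w^\top\ve+Z(\infty)-\zeta,\qquad
Z(t)=\sum_i\int_{-\infty}^th_i\,dN_i=\sum_i\int_{-\infty}^th_i\,dM_i .
\end{equation}
With $Q=\sum_i\eta_i^2-(\sum_i\eta_i)^2/R$, we have
\begin{equation}\label{eq:bracket}
\langle Z\rangle(\infty)=\int\sum_ih_i^2\,d\Lambda=\int\frac{\rho^2Q}{\Hb^3}\,dH,
\qquad 0\le\frac{\rho^2Q}{\Hb^3}\le9A^2L_*^2\Phi_n .
\end{equation}
The term $\zeta$ vanishes unless $T^n$ is censored, so by \eqref{eq:km},
\begin{equation}\label{eq:zeta}
|\zeta|\le\frac{2AL_*}{\sqrt n}\max_{i\le n}\frac{u_i(C_i)}{\Hb(C_i)}=o_p(1).
\end{equation}
The last step holds because the variables in the maximum are i.i.d.\ with second moment \eqref{eq:moment}.

\medskip\noindent\emph{Part (a).}
Apply \eqref{eq:identity} to each column of $X/\sqrt n$, obtaining $Z_j$ and $\zeta_j$ for $j\le p_n$. The bounds in \eqref{eq:bracket} and \eqref{eq:zeta} are the same for all columns. Hence $\sum_j\zeta_j^2=o_p(p_n)$ and $\sum_j\langle Z_j\rangle(\infty)=O_p(p_n)$, and Lenglart's inequality gives $\sum_jZ_j(\infty)^2=O_p(p_n)$. Since also $E\|X^\top\ve\|^2=O(np_n)$, part (a) follows.

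\medskip\noindent\emph{Part (b).}
For $H$-almost every $t$, we have $\Hb(t)>0$ and no $Y_i$ has an atom at $t$. Fix such a $t$. Then
\[
0\le\Hb V_n=\sum_iE\eta_i^2-\frac{(\sum_iE\eta_i)^2}{ER}\le A^2\Hb^3E\Phi_n ,
\]
which shows that $v_n(w)$ is bounded. We claim that, at $t$,
\begin{equation}\label{eq:pointwise}
\max_i|h_i|\to_p0\qquad\text{and}\qquad\rho^2Q-\Hb V_n\to_p0 .
\end{equation}
The first limit holds because $|\eta_i|\le Au_i/\sqrt n$ and $\max_{i\le n}u_i=o_p(\sqrt n)$. For the second, note that the $n\eta_i^2$ are independent and uniformly integrable. By the weak law of large numbers, $\sum_i\eta_i^2$, $n^{-1/2}\sum_i\eta_i$ and $R/n$ differ from their bounded means by $o_p(1)$. Passing to subsequences, we may assume that $ER/n$ converges. If its limit is positive, then $Q-\Hb V_n\to_p0$ and $\rho\to_p1$. If its limit is zero, then $EQ$ and $\Hb V_n$ are both at most $A^2n^{-1}\sum_iE\{u_i^2I(T_i\ge t)\}\to0$, while $\rho=O_p(1)$. This proves \eqref{eq:pointwise}.

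It follows that, for each $\gamma>0$,
\[
J_n=\Hb^{-3}\Big\{|\rho^2Q-\Hb V_n|+\rho^2Q\,I\big(\max_i|h_i|>\gamma\big)\Big\}
\]
tends to $0$ in $(P\times H)$-measure. On $\{L_*\le K\}$ it is at most $A^2(18K^2\Phi_n+E\Phi_n)$, which is uniformly integrable. Hence $E\{I(L_*\le K)\int J_n\,dH\}\to0$ for every $K$, and so $\int J_n\,dH\to_p0$. By \eqref{eq:bracket}, $Z$ therefore satisfies the Lindeberg condition, and
\[
\sigma^2\|w\|^2+\langle Z\rangle(\infty)=v_n(w)+o_p(1).
\]
The left side is the total predictable variation of the martingale that first adds $w_1\ve_1,\dots,w_n\ve_n$ one at a time and then follows $Z$. Its first $n$ steps also satisfy the Lindeberg condition, since $\|w\|_\infty\le A/\sqrt n$. Part (b) now follows from the martingale central limit theorem, \eqref{eq:identity} and \eqref{eq:zeta}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm}]
Let $\tilde\alpha=(X_1^\top X_1)^{-1}X_1^\top Y^*$ be the oracle estimator. By (C4), (C5) and Lemma~\ref{lem:data}(a), the vectors
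\[
\tilde\alpha-\beta_{01}=(X_1^\top X_1)^{-1}X_1^\top\ve^*,\qquad
\hat\beta^{(0)}-\beta_0=(X^\top X+\xi_nI)^{-1}(X^\top\ve^*-\xi_n\beta_0)
\]
have norm $O_p(\sqrt{p_n/n})=o_p(1)$. The equation $f(\alpha)=\alpha$ is equivalent to
\[
\alpha=\tilde\alpha-\lambda_n(X_1^\top X_1)^{-1}(1/\alpha_1,\dots,1/\alpha_q)^\top .
\]
On $\mathcal B$ we have $|\alpha_j|\ge a_0/2$, so the last term has norm and Lipschitz constant $O(\lambda_n/n)$. With probability tending to $1$, the right side is therefore a contraction of $\mathcal B$ into itself. Then $f$ has exactly one fixed point $\hat\alpha$ in $\mathcal B$, and
\begin{equation}\label{eq:close}
\|\hat\alpha-\tilde\alpha\|=O(\lambda_n/n)=o(n^{-1/2}).
\end{equation}

Take $\theta=(\hat\alpha^\top,0^\top)^\top$ in Lemma~\ref{lem:step}. Then $r=X^\top\ve^*-X^\top X(\theta-\beta_0)$ has norm $O_p(\sqrt{np_n})$. Every $b$ in the ball $\|b-\theta\|\le a_0/4$ satisfies $|\theta_j|\le2|b_j|$ for all $j$, so by (C4),
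\[
\|g(b)-\theta\|\le\kappa_n\|b-\theta\|,\qquad
\kappa_n^2=\frac{9\tilde C\|r\|_\infty^2}{4n\lambda_n}=O_p\Big(\frac{p_n}{\lambda_n}\Big)=o_p(1).
\]
With probability tending to $1$, $\kappa_n<1$ and $\hat\beta^{(0)}$ lies in this ball. Every sequence of iterates that starts in the ball then stays there and converges to $\theta$. This proves (i).

For (ii), \eqref{eq:close} gives $\sqrt n\,c^\top(\hat\beta_1^*-\beta_{01})=w^\top\ve^*+o_p(1)$ with $w=\sqrt n\,X_1(X_1^\top X_1)^{-1}c$. The coordinates of $w$ sum to zero, and they are uniformly $O(n^{-1/2})$ by (C2) and (C4). Moreover, $z_n^2=v_n(w)\ge\sigma^2\|c\|^2/\tilde C$. Applying Lemma~\ref{lem:data}(b) along subsequences on which $z_n$ converges completes the proof.
\end{proof}

The two remarks below are not used in the proof above.

\begin{remark}[The covariance formula]\label{rem:var}
For a weight vector $w$, the expression whose limit defines the covariance in \citet{Sun} is
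\[
\sum_iw_i^2\int\frac{m_i^2}{F_i\Hb}\,d\Lambda_i^D
+\sum_i\int\Big(\frac{\sum_jw_jm_j}{\Hb\sum_jF_j}-\frac{w_im_i}{F_i\Hb}\Big)^2F_i\Hb\,d\Lambda ,
\]
where $d\Lambda_i^D(t)=-dF_i(t)/F_i(t-)$ and the $i$th integrals are taken over $\{F_i>0\}$. It equals $v_n(w)$. Indeed, on $\{F_i>0\}$ the function
\[
\psi_i(t)=E(Y_i-t)_+^2-m_i(t)^2/F_i(t)=F_i(t)\Var(Y_i\mid Y_i>t)
\]
decreases from $\sigma^2$ to $0$, and $-d\psi_i=m_i^2\,d(1/F_i)=m_i^2\,d\Lambda_i^D/F_i$. As $1/\Hb(t)=1+\int_{-\infty}^t\Hb^{-2}dH$, Tonelli's theorem turns the first sum into $\sum_iw_i^2(\sigma^2+\int\psi_i\Hb^{-2}dH)$. Expanding the square turns the second into $\int(V_n-\sum_iw_i^2\psi_i)\Hb^{-2}dH$.
\end{remark}

\begin{remark}[A smaller tuning parameter]\label{rem:log}
Theorem~\ref{thm} remains true if $p_n/\lambda_n\to0$ is weakened to $\log(2p_n)/\lambda_n\to0$. For $\nu\ge2$, the function $\varphi(x)=\|x\|_\nu^2$ satisfies
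\[
\varphi(x+y)\le\varphi(x)+\nabla\varphi(x)^\top y+(\nu-1)\varphi(y)
\]
\citep[Lemma~2.4]{DGVW}. Take $\nu=2+\log p_n$, so that $\|x\|_\infty^2\le\varphi(x)\le e^2\|x\|_\infty^2$ on $\mathbb R^{p_n}$. Adding the terms $x_i\ve_i$ one at a time gives $E\varphi(X^\top\ve)=O(n\nu)$.

In the proof of Lemma~\ref{lem:data}(a), let $\mathbf Z=(Z_j)_{j\le p_n}$, and let $\mathbf h_i$ be the corresponding vector of jumps. Apply the displayed inequality at each jump. Since $\sum_i\mathbf h_i=0$, the gradient terms form a local martingale, so Lenglart's inequality applies with $U=\varphi(\mathbf Z)$ and $dG=(\nu-1)\sum_i\varphi(\mathbf h_i)\,d\Lambda$. The bound $|\eta_i(t)|\le Au_i(t)I(T_i\ge t)/\sqrt n$ holds for every column, whence
\[
\sum_i\|\mathbf h_i\|_\infty^2\,d\Lambda\le36A^2L_*^2\Phi_n\,dH .
\]
Thus $\varphi\{\mathbf Z(\infty)\}=O_p(\nu)$, and with \eqref{eq:zeta} we obtain $\|X^\top\ve^*\|_\infty^2=O_p(n\nu)$. By \eqref{eq:close} and Lemma~\ref{lem:data}(b), $\|\theta-\beta_0\|=O_p(n^{-1/2})$. Hence $\|r\|_\infty^2=O_p(n\nu)$ and $\kappa_n^2=O_p(\nu/\lambda_n)=o_p(1)$. The condition $p_n/\lambda_n\to0$ was used nowhere else.
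\end{remark}

\end{document}
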